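# Spurious Dynamics at Vanishing Density: Saddle Trapping and Universality of Spectrally Calibrated Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral calibration replaces the Jacobian of a Gaussian denoiser by the projector onto its leading eigenspace. Its purpose is to make optimization on a data manifold independent of the data density. We ask whether the calibrated method has the same attractors as Riemannian gradient descent. At a density zero of finite order it need not, however small the noise and the step size. Density and curvature combine into an explicit force that is as large as the true gradient on the noise scale. Some strict saddle at the zero traps an open set of initial points if and only if the leading density jet varies along a curved direction. The force is also universal: near a nondegenerate global minimizer, it can make the iterates follow any prescribed vector field to any accuracy. In particular, they can circulate forever. No equivariant rule based on the denoiser's value and Jacobian at the query removes the underlying bias. A rule using three derivatives does, and it recovers tangent spaces with error $O(\sigma^2)$ uniformly across all finite-order zeros.

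## 1 Introduction

A Gaussian denoiser for data on a manifold $\mathcal M$ supplies both operations needed for Riemannian gradient descent. Its value approximates projection onto $\mathcal M$, and its Jacobian approximates the tangent projector [6]. Herter [5] showed that the second approximation fails where the density vanishes: the limiting Jacobian has the right range and the wrong eigenvalues. Discarding the eigenvalues gives spectrally calibrated denoising Riemannian gradient descent (SC-DRGD). Near a minimizer where the *ambient* gradient vanishes, its limiting dynamics does not depend on the density.

At a typical constrained critical point, the ambient gradient is a nonzero normal vector. At noise level $\sigma$, a projector tilted by $O(\sigma)$ turns this vector into a tangential force of order $\sigma$. The true gradient has the same order within distance $O(\sigma)$ of the critical point. We ask what dynamics this force can produce. Can it stabilize a saddle, and is the calibrated method a descent method for any function at all?

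We compute the force in closed form and characterize the density zeros at which a strict saddle can trap the iterates (Theorem 5.1). We then show that the force can imitate an arbitrary vector field near a minimizer (Theorem 6.1). In both results the manifold, density and objective are fixed, the denoiser is exact, and the conclusion holds for all sufficiently small noise levels and step sizes. Finally, we give a calibration that removes the force (Theorem 7.2).

> **What calibration leaves behind.** Calibration removes the density from the limiting tangent space. The density remains in the rate at which that space turns, and this rate enters the stability of a constrained critical point.

## 2 Related work

**Optimization with denoisers.** Kharitenko et al. [6] and Herter [5] prove approximate first-order stationarity, which does not distinguish minima from saddles. The closest earlier statement is [5, Appendix H.4]. It derives the leading boundary-layer recurrence in terms of a posterior regression matrix, and notes that a positive Riemannian Hessian need not make the recurrence contractive. Our starting point is that recurrence and the projector expansion of [5, Theorem 4.6]. The closed form, the trapping criterion, universality and the correction are the contributions here.

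**Saddle avoidance.** Exact gradient methods with suitable step sizes avoid strict saddles from almost every initial point, including on manifolds [7, 9]. Our positive statements use the standard cone argument from stable-manifold theory.

**Tangent and curvature estimation.** For uniform data, Chen, Li and Yao [3] obtain $O(\sigma^2)$ tangent error from the spectral projector and estimate curvature by differentiating it. Near a finite-order zero, [5] gives $O(\sigma)$. We determine when that slower rate is attained, and restore $O(\sigma^2)$ without a density lower bound. The correction borrows local polynomial fitting from point-cloud estimation [1, 4] and the relation between denoiser derivatives and posterior moments from [8]. The landing step of SC-DRGD is the subspace-constrained mean shift of [10].

**Universal dynamics.** Arbitrary dynamics have been realized in competition models [11], potential wells [12] and learning in games [2]. We use the classical device of encoding a vector field in a function linear in auxiliary variables, which also appears in [12].

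## 3 Setup

Let $\mathcal M\subset\mathbb R^d$ be a compact smooth embedded manifold without boundary, of dimension $1\le k<d$. Let $X$ have a smooth density $\rho\ge0$ on $\mathcal M$ with no zero of infinite order. Observe $Y_\sigma=X+\sigma G$, with $G$ an independent standard Gaussian, and put
$$D_\sigma(y)=\mathbb E[X\mid Y_\sigma=y],\qquad H_\sigma(y)=\nabla D_\sigma(y)=\sigma^{-2}\operatorname{Cov}(X\mid Y_\sigma=y).$$
Let $Q_\sigma(y)$ be the orthogonal projector onto the top-$k$ eigenspace of $H_\sigma(y)$. For a smooth objective $f$ on $\mathbb R^d$, one step of SC-DRGD is
$$y^+=L_\sigma\big(y-\gamma Q_\sigma(y)\nabla f(y)\big),\qquad L_\sigma(y)=y+(I-Q_\sigma(y))(D_\sigma(y)-y).\tag{1}$$
We write $\pi$ for nearest-point projection and $P_{\pi(y)}$ for the true tangent projector at $\pi(y)$.

Fix $p\in\mathcal M$, with tangent space $T$, normal space $N$, tangent projector $P$ and second fundamental form $\mathrm{II}$. The shape operator of $n\in N$ is defined by $\langle S_nv,w\rangle=\langle n,\mathrm{II}(v,w)\rangle$. The boundary layer is
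$$\mathcal V_\sigma(R)=\{p+\sigma(a+b):\ a\in T,\ b\in N,\ \|a\|,\|b\|\le R\}.$$

Write $\mathcal M$ locally as a graph over $T$. Let $q\ge0$ be the first nonzero homogeneous Taylor term of $\rho$ in this chart; it is constant when $\rho(p)>0$. Let $\nu_a$ be the law on $T$ with density proportional to $q(u)e^{-\|u-a\|^2/2}$. For a standard Gaussian $Z$ on $T$, define, as in [5],
$$M_q(a)=\mathbb E\,q(a+Z)>0,\qquad C_a=\operatorname{Cov}_{\nu_a}(u)=I+\nabla^2\log M_q(a)\succ0.$$

If $p$ is critical for $f|_{\mathcal M}$, then $n=\nabla f(p)$ is normal and the Riemannian Hessian is
$$A=P\nabla^2f(p)|_T+S_n.\tag{2}$$
We call $p$ a *strict saddle* if $A$ has a negative eigenvalue. This includes nondegenerate maxima.

**Definition 3.1 (Coupled zero).** The point $p$ is *coupled* if $\mathrm{II}(\nabla q(u),\cdot)\ne0$ for some $u\in T$.

Positive-density points are never coupled. A zero is coupled whenever $\mathrm{II}$ has trivial kernel. This covers every zero on an ellipsoid or on a submanifold of a sphere.

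## 4 The residual force

For $n\in N$, define the rational vector field
$$W_n(a)=C_a^{-1}\left[S_n\nabla\log M_q+\nabla\,\frac{\operatorname{tr}(S_n\nabla^2M_q)}{2M_q}\right](a).\tag{3}$$
It is linear in $n$ and odd in $a$, because $q$ is even.

**Proposition 4.1 (Tilt of the calibrated projector).** *Uniformly for $y=p+\sigma(a+b)\in\mathcal V_\sigma(R)$,*
$$(Q_\sigma(y)-P_{\pi(y)})\,n=\sigma W_n(a)+O(\sigma^2).$$
*Moreover, $W_n\equiv0$ if and only if $S_n\nabla q\equiv0$. Hence the maximal projector error on the layer has exact order $\sigma$ if $p$ is coupled, and is $O(\sigma^2)$ otherwise.*

The errors in the next result are proportional to the step size. Decreasing $\gamma$ therefore does not invalidate the limit.

**Theorem 4.2 (Boundary-layer dynamics).** *Let $p$ be critical for $f|_{\mathcal M}$, let $n=\nabla f(p)$, and fix $R>1$. For small $\sigma$, the fixed points of $L_\sigma$ in $\mathcal V_\sigma(R)$ form a smooth graph $b=r_\sigma(a)=O(\sigma)$. On the slab*
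$$\|a\|\le R,\qquad b=r_\sigma(a)+\gamma\sigma\eta,\qquad \|\eta\|\le1,\tag{4}$$
*iteration (1) takes the form*
$$a^+=a-\gamma\{V(a)+O(\sigma)\},\qquad \eta^+=O(\sigma),\qquad V(a)=Aa+W_n(a).\tag{5}$$
*The remainders are bounded in $C^1$ with respect to $(a,\eta)$, uniformly in $0<\gamma\le1$. For small $\gamma$, an orbit starting in $\mathcal V_\sigma(R-1)$ enters the slab after $a$ has moved by $O(\sigma+\gamma\log(e/\gamma))$.*

Call a matrix *positive stable* if all its eigenvalues have positive real part.

**Corollary 4.3 (Stable zeros give traps).** *Suppose $V(a_*)=0$ and $DV(a_*)$ is positive stable. There are $c,\sigma_0,\gamma_0>0$ such that, for all $\sigma<\sigma_0$ and $\gamma<\gamma_0$, iteration (1) has a fixed point $p+\sigma a_*+O(\sigma^2)$ that attracts the ball of radius $c\sigma$ around it.*

Appendices A and B prove these statements.

## 5 Saddle trapping

**Theorem 5.1 (Trapping dichotomy).**

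1. *Suppose $p$ is not coupled. Fix any objective with a strict saddle at $p$, and any $\gamma,R>0$. For small $\sigma$, the initial points whose orbits stay in $\mathcal V_\sigma(R)$ form a Lebesgue null set.*
2. *Suppose $p$ is coupled. There is a quadratic objective for which $p$ is a nondegenerate critical point of Morse index one, and constants $c,\sigma_0,\gamma_0>0$, with the following property. For all $\sigma<\sigma_0$ and $\gamma<\gamma_0$, iteration (1) has a fixed point within $O(\sigma)$ of $p$ that attracts the ball of radius $c\sigma$ around it.*

Appendix C gives the proof. The zero need not be isolated, and $q$ need not be positive definite.

### 5.1 A trap at the global maximum

Take the circle of [5], with $\rho\propto1-\cos\theta$ and $p=(1,0)$. Here $M_q\propto a^2+1$ and $C_a=(a^4+3)/(a^2+1)^2$, so
$$W_n(a)=\frac{2S_na^3}{a^4+3}.$$
Let $f(x)=-\frac12\|x-(\frac13,0)\|^2$. On the circle it equals $\frac13\cos\theta$ plus a constant, so $p$ is the global maximizer. We have $S_n=\frac23$ and $A=-\frac13$, which gives
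$$V(a)=-\frac{a(a^2-1)(a^2-3)}{3(a^4+3)},\qquad V'(\pm1)=\tfrac13.$$
Descent therefore has attracting fixed points at angles $\pm\sigma+O(\sigma^2)$. Their objective values converge to the largest value of $f$ on the circle.

### 5.2 A trap in an eigenvalue problem

Minimize the strongly convex function $f=\frac12(\frac12x_1^2+7x_2^2+x_3^2)$ on the ellipsoid $x_1^2+5x_2^2+x_3^2=1$. The point $p=(0,0,1)$ is the middle generalized eigenvector, with $A=\operatorname{diag}(-\frac12,2)$ and $S_n=\operatorname{diag}(-1,-5)$.

For $\rho\propto\|x-p\|^2$ we have $M_q\propto\|a\|^2+2$, and
$$DW_n(0)=\tfrac12\big(S_n-\tfrac12(\operatorname{tr}S_n)I\big)=\operatorname{diag}(1,-1).$$
Thus $DV(0)=\operatorname{diag}(\frac12,1)$. The method has an attracting fixed point within $O(\sigma^2)$ of the wrong eigenvector.

## 6 Universality

The term $S_n\nabla\log M_q$ in (3) need not be a gradient when the principal curvatures differ. This leaves enough freedom to prescribe the dynamics.

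**Theorem 6.1 (Realization of arbitrary vector fields).** *Let $k\ge2j+1$, and suppose some shape operator $S_n$ at $p$ has at least $2j$ distinct eigenvalues. There is a $j$-dimensional subspace $E\subset T$, with orthogonal projector $P_E$, for which the following holds.*

*Let $\mathbb B\subset E$ be a closed ball not containing the origin, $\Phi:\mathbb B\to E$ a continuous vector field, and $\varepsilon>0$. There exist*

- *a polynomial density whose only zero on $\mathcal M$ is $p$, of finite order;*
- *a quartic objective for which $p$ is the unique global minimizer on $\mathcal M$ and is nondegenerate;*
- *constants $\sigma_0,\gamma_0>0$,*

*with the following property. For $\sigma<\sigma_0$ and $\gamma<\gamma_0$, put $\alpha(y)=P_E(y-p)/\sigma$. There is a set $\Omega$, the closure of an open set, such that $\alpha(\Omega)=\mathbb B$ and*
$$\left\|\frac{\alpha(y^+)-\alpha(y)}{\gamma}-\Phi(\alpha(y))\right\|\le\varepsilon\qquad(y\in\Omega).\tag{6}$$
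*An orbit starting in $\Omega$ stays there for as long as $\alpha$ stays in $\mathbb B$. If $S_n\preceq0$, the objective can be taken strongly convex on $\mathbb R^d$.*

Excluding the origin only fixes the position of the ball, since any field can be translated.

**Corollary 6.2 (Permanent circulation).** *On the flat torus $(S^1)^5\subset\mathbb R^{10}$ there are a polynomial density with a single zero and a strongly convex objective with a unique, nondegenerate constrained global minimizer, with the following property. For all sufficiently small $\sigma$ and $\gamma$, the orbits from a nonempty open set remain within $O(\sigma)$ of the minimizer and never converge.*

Appendix D proves both results. One tangent direction is used to make an arbitrary even nonnegative polynomial homogeneous. The other $2j$ directions carry the field and its auxiliary variables.

## 7 Quadratic calibration

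The force cannot be removed by processing the same denoiser value and Jacobian differently.

**Proposition 7.1 (First-order rules coincide).** *Let $\mathcal E_\sigma(v,H)$ be a rule with values in the orthogonal projectors, satisfying*
$$\mathcal E_\sigma(Ov,OHO^\top)=O\,\mathcal E_\sigma(v,H)\,O^\top\qquad\text{for all }O\in O(d).$$
*Let $y$ be a fixed point of $L_\sigma$. If $\mathcal E_\sigma(D_\sigma(y)-y,H_\sigma(y))$ is at operator distance less than one from $Q_\sigma(y)$, then it equals $Q_\sigma(y)$.*

Every consistent rule of this kind therefore has the tilt of Proposition 4.1 on the graph $b=r_\sigma(a)$.

To use more information, fix $y$ and write $Q=Q_\sigma(y)$. Let $\phi:\operatorname{range}Q\to\ker Q$ be the polynomial of degree at most two that minimizes
$$\mathbb E\big[\,\|(I-Q)(X-y)-\phi(Q(X-y))\|^2\ \big|\ Y_\sigma=y\big].\tag{7}$$
Define $\widetilde Q_\sigma(y)$ as the orthogonal projector onto the graph of $D\phi(0)$.

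The normal equations involve posterior moments of order at most four. The posterior cumulant of order $i+1$ is $\sigma^{2i}\nabla^iD_\sigma(y)$. Hence $\widetilde Q_\sigma(y)$ is computable from the denoiser and its first three derivatives at $y$, without knowing the density or its vanishing order.

**Theorem 7.2 (Removal of the force).** *For every $R$ and all small $\sigma$, uniformly over $\operatorname{dist}(y,\mathcal M)\le R\sigma$,*
$$\|\widetilde Q_\sigma(y)-P_{\pi(y)}\|\le C\sigma^2,\qquad \big\|\nabla_y\big(\widetilde Q_\sigma(y)-P_{\pi(y)}\big)\big\|\le C\sigma.\tag{8}$$
*Use $\widetilde Q_\sigma$ in the gradient step of (1), keep $L_\sigma$, and fix $\gamma>0$. Then:*

1. *The conclusion of Theorem 5.1(1) holds at every strict saddle, coupled or not.*
2. *If $p$ is critical with $A\succ0$ and $\gamma<2/\lambda_{\max}(A)$, then for small $\sigma$ all orbits from $\mathcal V_\sigma(R)$ converge linearly to one point within $O(\sigma^2)$ of $p$.*

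Appendix E proves both results. For population oracles, part 2 gives the local guarantee of [5, Corollary 6.5] without its hypothesis $\nabla f(p)=0$.

## 8 Limitations and scope

**Size of the effects.** The dynamical statements concern the boundary layer. The attracting balls we construct shrink with $\sigma$, and we do not claim a trapping probability bounded away from zero. Trapped points have Riemannian gradient $O(\sigma)$, so they are consistent with the first-order guarantees of [5]. Their objective gap can nevertheless stay of order one.

**Constants and oracles.** We do not bound the vanishing order or the conditioning of the objective in Theorem 6.1. Theorem 7.2 assumes exact derivatives and gives no guarantee for a trained network. We have not determined whether two derivatives of the denoiser suffice.

## 9 Conclusion

Recovering the limiting tangent space does not suffice to recover the attractors of Riemannian gradient descent. At a coupled density zero, the remaining tilt can stabilize a saddle. With enough distinct principal curvatures, a suitable zero produces any prescribed motion near a minimizer. A quadratic fit to the posterior removes the tilt at every finite-order zero.

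## A A uniform rescaling of the posterior

We need the expansion of [5, Theorem 4.6] with derivatives and with a moving base point. In this appendix, $T,N,P,\mathrm{II}$ refer to an arbitrary $x\in\mathcal M$. Write
$$y=x+\sigma(a+b),\qquad X=x+\sigma u+\sigma^2w,\qquad a,u\in T,\quad b,w\in N.$$
Put $\mathcal B(u)=\frac12\mathrm{II}(u,u)$ and $\mathcal B_a=\mathrm{II}(a,\cdot)$. Maps from $T$ to $N$ are extended by zero on $N$.

Throughout the appendices, $(a,b)$ ranges over a fixed bounded set, enlarged when necessary to contain intermediate points. For a function of the query, $O(\sigma^i)$ also bounds its $(a,b)$-derivatives of each fixed order.

**Lemma A.1.** *There are laws $\nu_a\propto\omega(u)e^{-\|u-a\|^2/2}du$, with $\omega\ge0$ depending on $x$ and $\sigma$, such that uniformly in $x$ and small $\sigma$:*

1. *The moments of $\nu_a$ of each order are bounded. The Gram matrix of the monomials of degree at most two is uniformly positive definite.*
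2. *For every polynomial $\psi$,*
$$\mathbb E[\psi(u,w)\mid Y_\sigma=y]=\mathbb E_{\nu_a}\psi(u,\mathcal B(u))+O(\sigma).$$

*At a fixed base point $x=p$, one may take $\omega=q$.*

*Proof.* Use graph charts of a fixed radius, and let $\rho_x$ be the chart density including the volume factor. By compactness and the absence of infinite-order zeros, there is $m_*$ such that the $m_*$-jet of $\rho_x$ at zero has norm bounded below uniformly in $x$.

Let $\mathcal N$ be the coefficient norm of the degree-$m_*$ Taylor polynomial of $u\mapsto\rho_x(\sigma u)$. Then $\mathcal N\ge c\sigma^{m_*}$. Put $\omega(u)=\rho_x(\sigma u)/\mathcal N$ on the chart and $\omega=0$ outside it. By Taylor's theorem, $\omega$ differs from a polynomial of unit norm and degree at most $m_*$ by at most $C\sigma\|u\|^{m_*+1}$.

Every sequence with $\sigma\to0$ therefore has a subsequence along which $\omega$ converges, under a polynomial bound, to a nonzero nonnegative polynomial. Such a polynomial is positive on an open set. Dominated convergence gives a uniform lower bound on the normalizer of $\nu_a$, and gives part 1.

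The complement of the chart contributes $O(e^{-c/\sigma^2})$ to the unnormalized posterior moments. This is negligible relative to $\sigma^k\mathcal N$. On the chart, the posterior weight is
$$\omega(u)\,e^{-\|u-a\|^2/2}\,e^{-\|\sigma w-b\|^2/2}.$$
There $\|w-\mathcal B(u)\|\le C\sigma\|u\|^3$, and the last factor differs from $e^{-\|b\|^2/2}$ by at most $C\sigma\|u\|^2$. Integration proves part 2 without derivatives.

Differentiating a posterior expectation in $a$ takes its covariance with $u$, exactly as for $\nu_a$. Differentiating in $b$ takes its covariance with $\sigma w$. The derivative estimates thus follow from the undifferentiated estimate for other polynomials.

Finally, if $m=\deg q$, then $\sigma^{-m}\rho_p(\sigma u)$ differs from $q(u)$ by at most $C\sigma\|u\|^{m+1}$. This proves the last assertion. ∎

In the splitting $T\oplus N$, with posterior covariances,
$$H_\sigma=\begin{pmatrix}\operatorname{Cov}(u)&\sigma\operatorname{Cov}(u,w)\\ \sigma\operatorname{Cov}(w,u)&\sigma^2\operatorname{Cov}(w)\end{pmatrix}.$$
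The upper left block is uniformly positive definite. Hence $Q_\sigma$ is a smooth function of $\sigma$ and the three covariances near $\sigma=0$. Set
$$\Lambda_a=\operatorname{Cov}_{\nu_a}(\mathcal B(u),u)\operatorname{Cov}_{\nu_a}(u)^{-1}.$$
First-order perturbation of the spectral projector, and Taylor expansion of $P_{\pi(y)}$, give
$$Q_\sigma(y)=P+\sigma(\Lambda_a+\Lambda_a^\top)+O(\sigma^2),\qquad P_{\pi(y)}=P+\sigma(\mathcal B_a+\mathcal B_a^\top)+O(\sigma^2).\tag{9}$$
Since $(D_\sigma(y)-y)/\sigma=\mathbb E_{\nu_a}u-a-b+O(\sigma)$, we also have
$$(L_\sigma(y)-x)/\sigma=a+O(\sigma).\tag{10}$$

## B Proofs for the residual force

### B.1 The closed form

Take $x=p$, and abbreviate $S=S_n$, $M=M_q$ and $v=u-a$. Differentiating the Gaussian integral for $M$ gives
$$\mathbb E_{\nu_a}v=\nabla\log M,\qquad \mathbb E_{\nu_a}vv^\top=I+\nabla^2M/M.$$
For a polynomial $\psi$,
$$\nabla_a\mathbb E_{\nu_a}\psi(v)=\operatorname{Cov}_{\nu_a}(u,\psi(v))-\mathbb E_{\nu_a}\nabla\psi(v).$$
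With $\psi(v)=\frac12v^\top Sv$, this shows that $\operatorname{Cov}_{\nu_a}(u,\psi(v))$ is the bracket in (3). Since $\frac12u^\top Su=\frac12a^\top Sa+a^\top Sv+\psi(v)$, we obtain
$$\Lambda_a^\top n=Sa+W_n(a).\tag{11}$$
Also $\mathcal B_a^\top n=Sa$, so (9) gives the expansion in Proposition 4.1.

If $S\nabla q\equiv0$, then $S\nabla M\equiv0$ and $S\nabla^2M\equiv0$, so $W_n\equiv0$. Conversely, $M$ has leading term $q$. Along $a=re$ with $q(e)>0$, the bracket in (3) is
$$r^{-1}S\nabla q(e)/q(e)+O(r^{-2})\qquad(r\to\infty).$$
If $W_n\equiv0$, then $S\nabla q$ vanishes on a dense set and hence everywhere.

By (11), $\Lambda_a\equiv\mathcal B_a$ exactly when $p$ is not coupled. Their difference is analytic in $a$, so otherwise it is nonzero somewhere in every ball. Equation (9) completes the proof of Proposition 4.1. ∎

### B.2 The iteration

Let $G'=P\nabla^2f(p)|_N$. Equations (2), (9) and (11) give
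$$\sigma^{-1}Q_\sigma(y)\nabla f(y)=V(a)+G'b+O(\sigma).\tag{12}$$

By (10), for fixed $a$ the rescaled normal component of $L_\sigma$ is a contraction in $b$. Its fixed point $r_\sigma(a)$ is smooth and $O(\sigma)$. At that point, $L_\sigma(y)-y$ lies in $T\cap\ker Q_\sigma(y)=\{0\}$. Thus the graph of $r_\sigma$ is exactly the fixed set of $L_\sigma$.

Use the coordinate $\beta=b-r_\sigma(a)$. The landing map differs from $(a,\beta)\mapsto(a,0)$ by an $O(\sigma)$ function that vanishes at $\beta=0$. By the integral form of Taylor's theorem, it is
$$(a,\beta)\longmapsto(a,0)+O(\sigma)\beta,$$
where $O(\sigma)$ is a matrix. By (12), the gradient step is
$$(a,\beta)\longmapsto\big(a-\gamma\{V(a)+G'\beta+O(\sigma)\},\ \beta+\gamma\,O(\sigma)\big).$$
Substituting $\beta=\gamma\sigma\eta$ and composing proves (5).

For general $\beta$, the same formulas give
$$\|\beta^+\|\le C\sigma\|\beta\|+C\gamma\sigma^2,\qquad \|a^+-a\|\le C\gamma+C\sigma\|\beta\|.$$
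The first inequality yields $\|\beta\|\le\gamma\sigma$ after $O(\log(e/\gamma))$ steps. Summing the second over those steps proves the last assertion of Theorem 4.2. ∎

### B.3 Stable zeros

Lyapunov's equation gives an inner product in which $DV(a_*)$ has positive definite symmetric part. Let $\|\cdot\|_*$ be its norm. On a small closed $\|\cdot\|_*$-ball around $a_*$, the map $a\mapsto a-\gamma V(a)$ has Lipschitz constant at most $1-c_1\gamma$ for all small $\gamma$.

By (5), the product of this ball with $\{\|\eta\|\le1\}$ is mapped into itself for small $\sigma$, independently of $\gamma$. Differences of two points satisfy
$$\|\Delta a^+\|_*+\gamma\|\Delta\eta^+\|\le(1-c_1\gamma+C\gamma\sigma)\|\Delta a\|_*+C\sigma\gamma\|\Delta\eta\|.$$
The map is therefore a contraction with factor $1-c_1\gamma/2$ in the norm on the left. It moves $(a_*,0)$ by $O(\gamma\sigma)$ in that norm, so its fixed point has $a=a_*+O(\sigma)$.

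By the last assertion of Theorem 4.2, orbits from a rescaled ball of fixed small radius enter this product set. This proves Corollary 4.3. ∎

## C Proof of the trapping dichotomy

### C.1 Points that are not coupled

Here $W_n\equiv0$. For fixed $\gamma$, equations (10) and (12) show that the rescaled iteration is within $O(\sigma)$ in $C^1$ of the linear map
$$\mathcal L_0(a,b)=\big((I-\gamma A)a-\gamma G'b,\ 0\big).\tag{13}$$
This map has an eigenvalue greater than one. Split $\mathbb R^d=E^u\oplus E^{cs}$ according to whether the eigenvalue modulus exceeds one. Choose norms in which $\mathcal L_0$ expands $E^u$ by at least $\theta_2$ and has norm at most $\theta_1$ on $E^{cs}$, where $1<\theta_1<\theta_2$.

The layer is convex, so the remainder has Lipschitz constant $O(\sigma)$ there. Suppose two orbits stay in the layer and their difference satisfies $\|\Delta^u\|\ge\|\Delta^{cs}\|$. For small $\sigma$ this inequality persists, and $\|\Delta^u\|$ is multiplied by at least $\theta_1$ at each step. Boundedness forces the orbits to coincide.

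Each translate of $E^u$ thus contains at most one point whose orbit stays in the layer. The set of such points is closed, and it is null by Fubini's theorem.

### C.2 Coupled points

Choose $n$ with $W=W_n\not\equiv0$. Replacing $n$ by $-n$ changes the sign of $W$. Any symmetric $A$ is the Riemannian Hessian at $p$ of
$$f(x)=\langle n,x-p\rangle+\tfrac12\big\langle(A-S_n)P(x-p),P(x-p)\big\rangle.\tag{14}$$
By Corollary 4.3, it suffices to find an invertible $A$ of index one and a point $a_*$ such that $Aa_*+W(a_*)=0$ and $A+DW(a_*)$ is positive stable.

Let $e$ be a unit vector and $\Pi=I-ee^\top$. For any real matrix $J$, as $\kappa\to\infty$, the matrix $J+\kappa\Pi$ has $k-1$ eigenvalues $\kappa+O(1)$. By the Schur complement, its remaining eigenvalue is
$$e^\top Je-\kappa^{-1}\langle J^\top e,\Pi Je\rangle+O(\kappa^{-2}).\tag{15}$$
We will choose $a_*\in\mathbb Re$ and a symmetric $A_0$ such that, with $J=A_0+DW(a_*)$:

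- (i) $A_0a_*=-W(a_*)$, $\ A_0e\ne0$, and $e^\top A_0e\le0$;
- (ii) either $e^\top Je>0$, or $e^\top Je=0$ and $\langle J^\top e,Je\rangle<0$.

Applying (15) to $A_0$ and to $J$ then shows that $A=A_0+\kappa\Pi$ works for large $\kappa$. The vector $A_0e$ can be prescribed freely. Recall that $W(0)=0$, and put $K=DW(0)$.

*Case 1: $K\ne0$.* Take $a_*=0$ and $A_0e=-\frac12Ke$.

If $K$ is not skew-symmetric, choose $e$ and the sign of $W$ so that $e^\top Ke>0$. Then $e^\top A_0e<0<e^\top Je$.

If $K$ is skew-symmetric, choose $e$ with $Ke\ne0$. Then $e^\top A_0e=e^\top Je=0$, while $Je=\frac12Ke$ and $J^\top e=-\frac32Ke$. Both (i) and (ii) hold.

*Case 2: $K=0$.* Put $\varphi(r)=W(re)/r$, which is analytic and vanishes at $r=0$. Take $a_*=re$ and $A_0e=-\varphi(r)$. Then $Je=r\varphi'(r)$.

Suppose first that $\langle a,W(a)\rangle\not\equiv0$. Choose $e$ and the sign of $W$ so that $\langle e,\varphi\rangle$ has a positive leading Taylor coefficient. For small $r>0$, we get $e^\top A_0e<0<e^\top Je$.

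Suppose instead that $\langle a,W(a)\rangle\equiv0$. Choose $e$ with $\varphi\not\equiv0$. Differentiating the identity gives $DW(a)^\top a=-W(a)$, so $J^\top e=-2\varphi(r)$. Now $e^\top A_0e=e^\top Je=0$. For small $r>0$, we have $\varphi(r)\ne0$ and
$$\langle J^\top e,Je\rangle=-r\,\frac{d}{dr}\|\varphi(r)\|^2<0.$$
Again (i) and (ii) hold. This proves Theorem 5.1. ∎

## D Proof of universality

**Coordinates.** Write $S=S_n$. Choose orthonormal eigenvectors $e_0,\dots,e_{2j}$ whose eigenvalues satisfy $s_{2i-1}\ne s_{2i}$ for $1\le i\le j$. Let $E$ be the span of the vectors $e_{2i-1}+e_{2i}$. Decompose orthogonally
$$T=E\oplus E'\oplus\mathbb Re_0,\qquad a=(\alpha,\alpha',\tau),\qquad T'=E\oplus E'.$$
The map $P_ES:E'\to E$ is onto, because
$$P_ES(e_{2i-1}-e_{2i})=\tfrac12(s_{2i-1}-s_{2i})(e_{2i-1}+e_{2i}).$$
Fix a linear right inverse $\mathcal R:E\to E'$.

**Encoding the field.** The balls $\mathbb B$ and $-\mathbb B$ are disjoint. Extend $\Phi$ oddly to their union, approximate it by a polynomial field, and take the odd part. This gives an odd polynomial field $\Phi_1$ within $\varepsilon/4$ of $\Phi$ on $\mathbb B$.

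The operator $\nabla\operatorname{div}$ lowers degree by two and preserves parity. Hence there is an odd polynomial field $\Psi$ on $E$ with
$$\Psi+\nabla\operatorname{div}\Psi=-\Phi_1(\alpha)-\alpha.\tag{16}$$
Define the even polynomial $h(\alpha,\alpha')=\langle\alpha',\mathcal R\Psi(\alpha)\rangle$ on $T'$.

**Constructing the jet.** Gaussian averaging acts on polynomials as the invertible operator $e^{\Delta/2}$. For small $\delta>0$, let
$$g=\big(1+\tfrac\delta2e^{-\Delta/2}h\big)^2=\sum_{i\text{ even}}g_i,$$
where $g_i$ is homogeneous of degree $i$. Then $g\ge0$, and $e^{\Delta/2}g=1+\delta h+O(\delta^2)$ coefficientwise.

Let $Z_0$ be a scalar standard Gaussian. For even $m>\deg g$, define
$$q(u,t)=\frac1{\mathbb EZ_0^m}\sum_im^{i/2}\,t^{m-i}g_i(u),\qquad (u,t)\in T'\times\mathbb R.$$
This is a nonzero homogeneous polynomial of degree $m$, even in $t$. It is nonnegative, since for $t\ne0$ it is a positive multiple of $t^mg(\sqrt m\,u/t)$. The restriction $M^0=M_q(\cdot,0)$ is
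$$M^0=\sum_i\frac{m^{i/2}\,\mathbb EZ_0^{m-i}}{\mathbb EZ_0^m}\,e^{\Delta/2}g_i.$$
Each scalar factor tends to one as $m\to\infty$. Choose $m=m(\delta)$ so large that
$$M^0=1+\delta h+O(\delta^2)\tag{17}$$
coefficientwise. The degree of $M^0$ is bounded independently of $\delta$.

**Computing the force.** Euler's identity for $q$ and Gaussian integration by parts give
$$a\cdot\nabla M_q+\Delta M_q=mM_q.$$
Use this to eliminate $\partial_\tau^2M_q$. On $\tau=0$,
$$\frac{\operatorname{tr}(S\nabla^2M_q)}{M_q}=s_0m+\frac{\mathcal DM^0}{M^0},\qquad \mathcal D=\operatorname{tr}\big((S-s_0I)\nabla^2\big)-s_0\,a\cdot\nabla,$$
where $\mathcal D$ acts on functions on $T'$. The constant $s_0m$ disappears upon differentiation along $T'$.

Evenness in $\tau$ makes $C_a$ block diagonal on $\tau=0$, with $T'$-block $I+\nabla^2\log M^0$. By (3) and (17), the $T'$-component of $W_n$ there is
$$\delta\big(S\nabla h+\tfrac12\nabla\mathcal Dh\big)+O(\delta^2),$$
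uniformly on compact sets. On $\alpha'=0$ we have $P_ES\nabla h=\Psi$ and $\mathcal Dh=2\operatorname{div}\Psi$. Equation (16) therefore gives
$$\delta^{-1}P_EW_n(\alpha,0,0)=-\Phi_1(\alpha)-\alpha+O(\delta).$$

Fix a sufficiently small $\delta$ and the corresponding $q$. By continuity there is $r>0$ such that
$$\big\|\alpha+\delta^{-1}P_EW_n(\alpha+v)+\Phi(\alpha)\big\|\le\tfrac34\varepsilon\tag{18}$$
for $\alpha\in\mathbb B$ and $v\in E'\oplus\mathbb Re_0$ with $\|v\|\le r$. Let $B_0$ bound $\delta^{-1}\|W_n\|$ on this set.

**The density and the objective.** Take
$$\rho(x)\propto q(P(x-p))+\|x-p\|^{m+2}.$$
Its only zero is $p$, and its leading jet is proportional to $q$.

Let $A$ be the identity on $E$ and $\kappa I$ on $E'\oplus\mathbb Re_0$, where $\kappa r\ge B_0+1$. Define $f$ by (14) with $n/\delta$ in place of $n$, and add
$$\tfrac12\|(I-P)(x-p)\|^2+K_0\|x-p\|^4.$$
These terms change neither $\nabla f(p)$ nor the Riemannian Hessian $A\succ0$. By compactness, $p$ is the unique global minimizer on $\mathcal M$ for large $K_0$. If $S\preceq0$, then $A-S/\delta\succ0$ and $f$ is strongly convex.

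**Invariance.** Take $R$ large, and let $\Omega$ be the part of the slab (4) with $\alpha\in\mathbb B$ and $\|v\|\le r$. The limiting field is $V=Aa+\delta^{-1}W_n$. For small $\sigma$, equations (5) and (18) give (6). If also $\gamma\le\min(1,1/\kappa)$, then
$$\|v^+\|\le(1-\gamma\kappa)r+\gamma(B_0+C\sigma)\le r,\qquad \|\eta^+\|\le1.$$
Thus an orbit can leave $\Omega$ only when $\alpha$ leaves $\mathbb B$. This proves Theorem 6.1. ∎

**Circulation.** On $(S^1)^5$, a combination of the five outward radial normals with distinct positive coefficients has a negative definite shape operator with distinct eigenvalues. Apply Theorem 6.1 with $j=2$, $\varepsilon=1/10$ and a ball $\mathbb B$ of radius two.

In polar coordinates $(\varrho,\theta)$ about the center of $\mathbb B$, choose $\Phi$ so that $\dot\varrho=1-\varrho$ and $\dot\theta=1$ on the annulus $|\varrho-1|\le\frac12$. On that annulus, (6) gives
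$$|\varrho^+-1|\le\tfrac12(1-\gamma)+\tfrac\gamma{10}+C\gamma^2,\qquad |\theta^+-\theta-\gamma|\le\tfrac\gamma5+C\gamma^2.$$
For small $\gamma$, the part of $\Omega$ above the annulus is forward invariant. The angle advances by between $\gamma/2$ and $2\gamma$ at every step, which proves Corollary 6.2. ∎

## E Calibration proofs

### E.1 First-order rules

Put $Q=Q_\sigma(y)$. The reflection $2Q-I$ commutes with $H_\sigma(y)$. It also fixes $D_\sigma(y)-y$, because $L_\sigma(y)=y$. Equivariance forces the output of the rule to commute with this reflection, and hence with $Q$. Two commuting orthogonal projectors at distance less than one are equal. This proves Proposition 7.1. ∎

### E.2 The quadratic fit

Work at an arbitrary base point, as in Appendix A. Let $U$ be the orthogonal polar factor of $QP+(I-Q)(I-P)$. It maps $T$ onto $\operatorname{range}Q$ and $N$ onto $\ker Q$. By (9),
$$U=I+\sigma(\Lambda_a-\Lambda_a^\top)+O(\sigma^2).$$
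Consequently $U^\top(X-y)=\sigma\xi-\sigma b+\sigma^2\zeta$, where
$$\xi=u-a+O(\sigma)\in T,\qquad \zeta=w-\Lambda_a(u-a)+O(\sigma)\in N.$$
These two remainders are affine in $(u,w)$, with $O(\sigma)$ coefficients.

The intercept in (7) absorbs $-\sigma b$. The fit is therefore the quadratic regression of $\zeta$ on $\xi$. By Lemma A.1, its normal equations agree up to $O(\sigma)$ with those for regressing
$$\mathcal B(a+\xi)-\Lambda_a\xi\quad\text{on}\quad \xi=u-a,\qquad u\sim\nu_a.$$
The latter equations are uniformly invertible. Their response is itself a quadratic polynomial, so it is fitted exactly, whatever the weight $\omega$. Its linear part is $\mathcal B_a-\Lambda_a$.

It follows that the range of $\widetilde Q_\sigma(y)$ is the image of $T$ under
$$U\big(I+\sigma(\mathcal B_a-\Lambda_a)+O(\sigma^2)\big)\big|_T=\big(I+\sigma\mathcal B_a\big)\big|_T+O(\sigma^2).$$
Comparison with (9) gives $\widetilde Q_\sigma-P_\pi=O(\sigma^2)$, including derivatives in $(a,b)$. Since $\nabla_y=\sigma^{-1}\nabla_{(a,b)}$ and the estimates are uniform in the base point, (8) follows.

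At a critical point, (12) now holds with $V(a)=Aa$. The corrected iteration is thus within $O(\sigma)$ in $C^1$ of the linear map (13), and Appendix C.1 proves part 1.

Under the assumptions of part 2, that linear map has spectral radius below one. Choose a norm in which it contracts, and a ball in this norm containing the rescaled layer. For small $\sigma$, the corrected iteration contracts this ball into itself and moves the origin by $O(\sigma)$. Its fixed point is at rescaled distance $O(\sigma)$ from the origin, hence within $O(\sigma^2)$ of $p$. This completes the proof of Theorem 7.2. ∎
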